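# A SHORT CONVERGENCE PROOF FOR THE SPECTRAL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method of Helmberg and Rendl minimizes the maximal eigenvalue of an affine symmetric matrix function plus a linear term. With a fixed weight, exact computations, and stopping tolerance zero, it either stops at a minimizer or produces iterates whose values tend to the infimum. In the latter case the iterates converge to a minimizer whenever one exists.

We give a short, self-contained proof of this theorem. Completing a single square yields one inequality for null steps and one for serious steps. Together they allow only finitely many iterations at any level above the infimum. The proof needs no subdifferentials, no minimax theorem, and no convergence of trial points.

**Key words.** eigenvalue optimization, semidefinite programming, proximal bundle method, global convergence.

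**AMS subject classifications.** 90C25, 90C22; Secondary 65K05.

**1. Introduction.** Semidefinite programs whose feasible matrices all have the same positive trace can be treated by minimizing a maximal eigenvalue. For this problem Helmberg and Rendl [6] designed a proximal bundle method with a semidefinite cutting plane model. Each iteration computes a trial point and either moves there (*serious step*) or only improves the model (*null step*). Their convergence theorem [6, Theorem 4.4] concerns the method with a fixed weight, exact computations, and stopping tolerance zero. It says that the objective values tend to the infimum, and that the iterates converge to a minimizer if there is one. The bundle may have any size, and the objective need not be bounded below.

The proof in [6] follows Kiwiel [8] and establishes optimality twice. For an infinite run of null steps it shows in turn that consecutive trial points approach each other, that the model error vanishes, that the trial points converge, and that a sequence of subgradients tends to zero. For infinitely many serious steps it sums the predicted decreases, deduces convergence from a distance estimate with summable errors, and again passes to a limit of subgradients. Other treatments are given in [7, 12, 13]. The most economical one known to us is that of Correa and Lemaréchal [1]. They obtain convergence of the values from a distance inequality, but they still use approximate subgradients, summable errors, and the convergence of the trial points to a proximal point.

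More recent work counts iterations; see [9, 4, 2, 11] and, for the spectral method, [3]. These analyses assume that a minimizer exists, and their aim is a rate for the objective values. For the convergence of the iterates, [4, 2, 11] refer to the older theory.

We prove the full theorem without following either kind of step to its limit. At a nonoptimal point, every null step lowers a nonnegative gap by a fixed amount, so a serious step must come. As long as the objective exceeds its value at some point $z$ by $\eta>0$, every serious step lowers a nonnegative potential by $\eta$. These two statements give convergence of the values, whether or not a minimizer exists. The same potential then gives convergence of the iterates. Both statements, and also the saddle point property of the subproblem, come from one identity.

The individual estimates have precedents.

- A special case of the identity is [6, (3.10)].
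- Testing the next subproblem on a segment is the argument of Du and Ruszczyński [4, Lemma 2]. It amounts to a step of the Frank–Wolfe method [5] on the dual; see Liang [10].
- The positive lower bound on the gap is a qualitative form of [13, Lemma 7.12]. Bounds of this kind limit the runs of null steps in [4, 2].
- The potential is a rearrangement of the distance estimates in [1, 8] and [13, (7.64)]. The argument by contradiction is in the spirit of [1], and the last step is the usual one for Fejér monotone sequences.

Our contribution is the common derivation of these estimates and the observation that, in this crude form, they already prove the entire theorem. No result of the cited papers is assumed.

In §2 we state the problem. Section 3 describes one iteration and draws the consequences of the identity. The algorithm and the convergence proof are in §4, and §5 treats variable weights and general convex functions.

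**2. The eigenvalue problem.** Let $S_n$ be the space of symmetric matrices of order $n$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We are given $C\in S_n$, $b\in\mathbb R^m$, and a linear map $\mathcal A:S_n\to\mathbb R^m$ with adjoint $\mathcal A^T$. The task is to minimize

$$f(y)=\lambda_{\max}(C-\mathcal A^Ty)+b^Ty,\qquad y\in\mathbb R^m .$$

Put

$$\mathcal W=\{W\in S_n: W\succeq0,\ \operatorname{tr}W=1\},\qquad L(W,y)=\langle C-\mathcal A^Ty,W\rangle+b^Ty .$$

The set $\mathcal W$ is compact and convex, $L$ is affine in each argument, and

$$f(y)=\max_{W\in\mathcal W}L(W,y).$$

The maximum is attained at $vv^T$ for every unit eigenvector $v$ belonging to $\lambda_{\max}(C-\mathcal A^Ty)$. The function $f$ is convex and continuous.

**3. The bundle iteration.** We recall the construction of [6]. A weight $u>0$ and a bundle size $R\ge1$ are fixed throughout.

**3.1. The model.** Iteration $k$ starts with a point $x^k$, a matrix $P^k$ with at most $R$ orthonormal columns, and an aggregate matrix $\overline W^k\in\mathcal W$. These define a compact convex subset of $\mathcal W$ and a minorant of $f$,

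$$\widehat{\mathcal W}^k=\{\alpha\overline W^k+P^kV(P^k)^T:\ \alpha+\operatorname{tr}V=1,\ \alpha\ge0,\ V\succeq0\},\qquad \hat f^k(y)=\max_{W\in\widehat{\mathcal W}^k}L(W,y).$$

**3.2. Completing the square.** For $W\in\mathcal W$ and $x\in\mathbb R^m$ let

$$q(W,x)=L(W,x)-\tfrac1{2u}\|\mathcal AW-b\|^2,\qquad p(W,x)=x+\tfrac1u(\mathcal AW-b).$$

The affine function $L(W,\cdot)$ has gradient $b-\mathcal AW$. Hence, for all $z\in\mathbb R^m$,

$$L(W,z)+\tfrac u2\|z-x\|^2=q(W,x)+\tfrac u2\|z-p(W,x)\|^2 . \tag{3.1}$$

This is the identity on which the proof rests. We also need the finite constant

$$M=\tfrac1{2u}\max_{W,W'\in\mathcal W}\|\mathcal A(W-W')\|^2 .$$

**3.3. One iteration.** The method chooses a maximizer of $q(\cdot,x^k)$ on $\widehat{\mathcal W}^k$ and the associated trial point,

$$W^{k+1}=\alpha^*\overline W^k+P^kV^*(P^k)^T,\qquad y^{k+1}=p(W^{k+1},x^k). \tag{3.2}$$

It computes a unit eigenvector $v^{k+1}$ belonging to $\lambda_{\max}(C-\mathcal A^Ty^{k+1})$. It then splits a spectral decomposition of $V^*$ as $Q_1\Lambda_1Q_1^T+Q_2\Lambda_2Q_2^T$, where $Q_1$ has at most $R-1$ columns, and sets

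$$P^{k+1}=\operatorname{orth}[\,P^kQ_1\ \ v^{k+1}\,],\qquad \overline W^{k+1}=\frac{\alpha^*\overline W^k+P^kQ_2\Lambda_2(P^kQ_2)^T}{\alpha^*+\operatorname{tr}\Lambda_2}. \tag{3.3}$$

Here orth returns an orthonormal basis of the column space. If the denominator is zero, then so is the numerator, and $\overline W^{k+1}$ may be any element of $\mathcal W$. We need just one property of this update (cf. [6, Proposition 3.3]).

PROPOSITION 3.1. *The set $\widehat{\mathcal W}^{k+1}$ contains $W^{k+1}$ and $v^{k+1}(v^{k+1})^T$, and hence the segment between them.*

*Proof.* Write $P=P^{k+1}$. A matrix $N\succeq0$ whose range lies in that of $P$ equals $PVP^T$, where $V=P^TNP\succeq0$ has the same trace as $N$. Apply this to $N=v^{k+1}(v^{k+1})^T$ with $\alpha=0$, and to $N=P^kQ_1\Lambda_1(P^kQ_1)^T$ with $\alpha=\alpha^*+\operatorname{tr}\Lambda_2$. In the second case $\alpha\overline W^{k+1}+N=W^{k+1}$ and $\alpha+\operatorname{tr}N=1$. $\square$

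We call

$$\delta_k=f(x^k)-\hat f^k(y^{k+1})\qquad\text{and}\qquad \Delta_k=f(x^k)-q(W^{k+1},x^k)$$

the *predicted decrease* and the *gap*.

PROPOSITION 3.2. *Let $z\in\mathbb R^m$, $W\in\mathcal W$, $t\in[0,1]$, and $W_t=(1-t)W^{k+1}+tW$. Then*

$$f(x^k)-f(z)+\tfrac u2\|z-y^{k+1}\|^2\le\Delta_k+\tfrac u2\|z-x^k\|^2, \tag{3.4}$$

$$q(W_t,x^k)\ge q(W^{k+1},x^k)+t\,[\,L(W,y^{k+1})-\hat f^k(y^{k+1})\,]-Mt^2, \tag{3.5}$$

*and $0\le\Delta_k\le\delta_k$.*

*Proof.* Write $x=x^k$ and $y=y^{k+1}$. Inequality (3.4) is (3.1) for $W^{k+1}$, combined with $L(W^{k+1},z)\le f(z)$. Taking $z=x$ gives $\Delta_k\ge0$.

Next use (3.1) for $W_t$ at $z=y$. Since $p(W_t,x)-y=\frac tu\mathcal A(W-W^{k+1})$, it reads

$$q(W_t,x)=L(W_t,y)+\tfrac u2\|y-x\|^2-\tfrac{t^2}{2u}\|\mathcal A(W-W^{k+1})\|^2 .$$

At $t=0$ this shows $q(W^{k+1},x)\ge L(W^{k+1},y)$. Subtracting the case $t=0$ from the general case gives (3.5), since $L(W^{k+1},y)\le\hat f^k(y)$.

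It remains to prove $\Delta_k\le\delta_k$. Choose $W\in\widehat{\mathcal W}^k$ with $L(W,y)=\hat f^k(y)$. Then $q(W_t,x)$ is maximal on $[0,1]$ at $t=0$, so its derivative there, $\hat f^k(y)-L(W^{k+1},y)$, is nonpositive. Thus $\hat f^k(y)\le L(W^{k+1},y)\le q(W^{k+1},x)$, as required. $\square$

**4. The algorithm and its convergence.** The following is Algorithm 4.1 of [6], except that we admit all $m_L\in(0,1)$ instead of $m_L\in(0,\frac12)$.

ALGORITHM 4.1.

**Input:** $x^0\in\mathbb R^m$, a unit eigenvector $v^0$ belonging to $\lambda_{\max}(C-\mathcal A^Tx^0)$, and parameters $\varepsilon\ge0$, $m_L\in(0,1)$, $u>0$, $R\ge1$.

1. *(Start)* Put $k=0$, $P^0=v^0$, and $\overline W^0=v^0(v^0)^T$.
2. *(Trial point and model)* Carry out (3.2) and (3.3).
3. *(Stopping test)* Stop if $\delta_k\le\varepsilon$.
4. *(Descent test)* If

$$f(y^{k+1})\le f(x^k)-m_L\delta_k, \tag{4.1}$$

   put $x^{k+1}=y^{k+1}$ (serious step). Otherwise put $x^{k+1}=x^k$ (null step).

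5. *(Loop)* Return to Step 2 with $k+1$ in place of $k$.

The values $f(x^k)$ never increase. We take $\varepsilon=0$ and begin with the null steps.

LEMMA 4.2. *If $x^K$ does not minimize $f$, then some iteration $k\ge K$ makes a serious step.*

*Proof.* Let $x=x^K$ and $f(z)<f(x)$. For $w=x+s(z-x)$ with small $s\in(0,1]$, convexity gives

$$\gamma:=f(x)-f(w)-\tfrac u2\|w-x\|^2\ \ge\ s\,(f(x)-f(z))-s^2\tfrac u2\|z-x\|^2>0 .$$

As long as $x^k=x$, inequality (3.4) at $w$ shows $\delta_k\ge\Delta_k\ge\gamma$, so the algorithm does not stop.

In a null step (4.1) fails, which means $f(y^{k+1})-\hat f^k(y^{k+1})>(1-m_L)\delta_k$. Apply (3.5) with $W=v^{k+1}(v^{k+1})^T$, for which $L(W,y^{k+1})=f(y^{k+1})$. By Proposition 3.1 the matrix $W_t$ is feasible in the next subproblem, and $x^{k+1}=x^k$. Therefore

$$\Delta_{k+1}\le\Delta_k-t(1-m_L)\delta_k+Mt^2\qquad\text{for all }t\in[0,1]. \tag{4.2}$$

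Fix $t\in(0,1]$ with $Mt<(1-m_L)\gamma$. Then each null step at $x$ lowers the gap by at least the positive constant $t(1-m_L)\gamma-Mt^2$. The gap is nonnegative, so there are only finitely many such steps. $\square$

For the serious steps we use the potential

$$\Phi_k(z)=\tfrac u2\|x^k-z\|^2+\tfrac1{m_L}\,(f(x^k)-f(z)),$$

which null steps leave unchanged.

LEMMA 4.3. *If iteration $k$ makes a serious step, then $\Phi_{k+1}(z)\le\Phi_k(z)-(f(x^k)-f(z))$ for all $z\in\mathbb R^m$.*

*Proof.* By (4.1), $\Delta_k\le\delta_k\le(f(x^k)-f(x^{k+1}))/m_L$. Insert this and $y^{k+1}=x^{k+1}$ into (3.4). $\square$

THEOREM 4.4. *Let $\varepsilon=0$. If Algorithm 4.1 stops at iteration $k$, then $x^k$ minimizes $f$. Otherwise $f(x^k)\to\inf f\in[-\infty,\infty)$, and if $f$ has a minimizer, then the $x^k$ converge to a minimizer of $f$.*

*Proof.* The first claim follows from Lemma 4.2, so assume that the algorithm does not stop.

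If the nonincreasing values $f(x^k)$ do not tend to $\inf f$, there are $z$ and $\eta>0$ with $f(x^k)\ge f(z)+\eta$ for all $k$. Then Lemma 4.2 gives infinitely many serious steps. By Lemma 4.3 each of them lowers $\Phi_k(z)$ by at least $\eta$. This is impossible, because $\Phi_k(z)\ge0$.

Now let $f$ have a minimizer. For every minimizer $z$ the sequence $\Phi_k(z)$ is nonincreasing and bounds $\frac u2\|x^k-z\|^2$ from above. So the $x^k$ have an accumulation point $\bar x$, which is a minimizer because $f(x^k)\to\inf f$. The nonincreasing sequence $\Phi_k(\bar x)$ tends to zero along a subsequence. Hence it tends to zero, and $x^k\to\bar x$. $\square$

REMARK 4.5. *If $\varepsilon>0$ and $f$ is bounded below, the algorithm stops. Otherwise $\delta_k>\varepsilon$ for all $k$. Then (4.2) makes every run of null steps finite, and each of the infinitely many serious steps lowers $f$ by more than $m_L\varepsilon$.*

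**5. Conclusions and extensions.** The convergence theorem of [6] follows from the identity (3.1), the convexity of $f$, and the choice of one accumulation point. We have not optimized any constants; rates are found in [9, 2, 3, 11]. The brevity of the proof does not depend on the fixed weight or on the special form of $f$, as two known extensions show.

First, let iteration $k$ use a weight $u_k\in[u_{\min},u_{\max}]\subset(0,\infty)$, with $u_{k+1}\ge u_k$ after every null step. Define $M$ and $\Phi_k$ with $u_{\min}$, and $\gamma$ with $u_{\max}$. Proposition 3.2 holds with $u=u_k$. Inequality (4.2) persists, because $q$ is nondecreasing in $u$. Multiplying (3.4) by $u_{\min}/u_k$ gives Lemma 4.3 for all $z$ with $f(z)\le f(x^k)$, with the decrease scaled by $u_{\min}/u_{\max}$. This suffices for the proof of Theorem 4.4.

Second, let $f:\mathbb R^m\to\mathbb R$ be any convex function and let $u$ be fixed. Read $\mathcal W$ as the set of affine minorants of $f$, $L(W,y)$ as the value of $W$ at $y$, and $b-\mathcal AW$ as its slope. Suppose that the sets $\widehat{\mathcal W}^k\subset\mathcal W$ are nonempty, compact, and convex, and that $\widehat{\mathcal W}^{k+1}$ contains $W^{k+1}$ and a minorant that is exact at $y^{k+1}$.

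Only the constant $M$ needs attention. It must bound the squared difference of the slopes of these two minorants, divided by $2u$, along one run of null steps at a point $x$. In such a run $\Delta_k$ does not increase, since $W^{k+1}$ stays feasible. Thus (3.4) at $z=x$ keeps the trial points in a ball. The two slopes are $u(x-y^{k+1})$ and a subgradient of $f$ at $y^{k+1}$, and both are bounded there. So one $M$ serves the whole run, and Theorem 4.4 holds in this setting as well.
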